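# Hidden Convexity in Multidisk H∞ Synthesis, with a Sharp Threshold for Multi-Model Loop Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the synthesis of one output feedback controller, of unrestricted order, for several different multivariable plants. We prove that the controllers meeting an $H_\infty$ bound for one plant form a convex set in the Youla parameter of *every other* plant that they all stabilize. This condition is equivalent to a frequency-wise linear matrix inequality. Multi-model and structured synthesis therefore have exactly convex sublevel sets below any level $\gamma$ at which the specifications have such a plant in common, provided the structure is quadratically invariant under that plant. For each $\gamma$, this covers all families close enough to a regular quadratically invariant plant, although their members need not be quadratically invariant.

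For unstructured loop shaping at level $\gamma$, with models in a $\nu$-gap ball of radius $r$, we determine the exact boundary of tractability. If $\gamma r\le1$ or $\gamma\le2/\sqrt3$, the problem is convex. For finite impulse response models it can then be solved to tolerance $\eta$ in time polynomial in the input size, the plant gains and $1/\eta$. For every other pair $(\gamma,r)$ it is NP-hard to a fixed tolerance, in discrete time and with growing numbers of inputs, outputs and models.

**Keywords:** $H_\infty$ synthesis, multidisk problems, simultaneous design, decentralized control, quadratic invariance, hidden convexity, $\nu$-gap, NP-hard problems.

## 1 Introduction

A controller usually has to serve several operating points or failure modes, and its architecture is often prescribed. Apkarian and Noll [2] express these demands as the multidisk problem

$$\text{minimize } f(K)=\sup_{i}\|T^i(K)\|_\infty\quad\text{subject to } K\text{ stabilizes every }P^i,\quad K\in\mathcal K. \tag{1}$$

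Here $T^i(K)$ is the closed loop of the plant $P^i$, and $\mathcal K$ describes the controller structure. Their nonsmooth method computes critical points of (1). We ask when such problems can be solved globally. Earlier work on this question falls into three groups.

The first consists of exact convex formulations. If all plants have the same control channel $P_{22}$, the Youla parametrization makes the unstructured problem convex [5, 6, 20]. A structure may be added if it is quadratically invariant under $P_{22}$ [18]. Under invertibility assumptions, this condition is also necessary for the set of closed-loop maps to be convex [13]. Both requirements are algebraic identities, and an arbitrarily small mismatch between models or coupling between loops destroys them. Rantzer and Megretski [17] allow an uncertain control channel, for robust stabilization against uncertainty of rank one.

The second group uses convex inner approximations, based on common Lyapunov matrices [21] or on frequency-domain constructions [9, 10]. These apply widely but may lose controllers. Lee [12] determines when the usual state-space substitutions give convex sets. Related convex liftings show that nondegenerate critical points are globally optimal for one plant and unstructured controllers of full order [23].

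The third group is negative. Simultaneous stabilizability of three plants admits no rational test [3], and several design problems with static controllers are NP-hard [4, 14]. These results do not say how different the models may be before the difficulty appears.

Our approach is to use the Youla parameter of an auxiliary plant $G$, which need not be one of the $P^i$. Call the set of controllers meeting one bound $\|T^i(K)\|_\infty<\gamma$ a *disk*. Call the set of plants stabilized by all these controllers its *polar*. For controllers of unrestricted order we prove the following.

- A disk is convex in the Youla parameter of each plant in its polar, and the polar is described by a frequency-wise linear matrix inequality (Theorem 3.3). No rank assumptions are needed.
- If the polars share a plant under which $\mathcal K$ is quadratically invariant, the sublevel sets of (1) up to level $\gamma$ are convex in its Youla parameter. Every nonoptimal controller below that level admits descent at an explicit rate (Theorem 4.1). The hypothesis holds on open sets of plants (Theorem 4.3).
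- For unstructured multi-model loop shaping the result is sharp. With models in a $\nu$-gap ball of radius $r$, the problem is convex if $\gamma r\le1$ or $\gamma\le2/\sqrt3$. Otherwise it is NP-hard in discrete time (Theorem 5.1).

Several ingredients are classical. These are the convexity of linear fractional images of operator balls, which goes back to Shmul'yan (see [11]), loop shifting [19], the dual Youla parametrization [1] and the $\nu$-gap [22]. To our knowledge, the resulting exact convexification of (1) and the threshold are new.

Section 2 describes the setting. Section 3 treats a single disk, and Section 4 treats problem (1). The threshold for loop shaping is proved in Section 5.

### Notation

Transfer matrices are real rational functions of $\lambda$. In discrete time $\lambda$ is the unit delay and $\lambda_\infty=0$. In continuous time $\lambda=(s-1)/(s+1)$ and $\lambda_\infty=1$. A transfer matrix is proper if it is finite at $\lambda_\infty$, and strictly proper if it vanishes there. It is stable, or in $RH_\infty$, if it has no pole in $|\lambda|\le1$. It is unimodular if it is stable and has a stable inverse. The unit circle is $\mathbb T$.

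We write $X^H$ for the conjugate transpose, $\overline\sigma$ for the largest singular value, and $\preceq,\prec$ for the semidefinite order. Matrix convexity refers to this order. The argument principle gives the following *homotopy principle*. If $R_t\in RH_\infty$ is continuous in $t\in[0,1]$, $\det R_t$ never vanishes on $\mathbb T$, and $R_0$ is unimodular, then every $R_t$ is unimodular.

## 2 Multidisk H∞ synthesis

Consider a finite or infinite family of proper plants

$$\begin{bmatrix}z^i\\y\end{bmatrix}=\begin{bmatrix}P^i_{11}&P^i_{12}\\P^i_{21}&P^i_{22}\end{bmatrix}\begin{bmatrix}w^i\\u\end{bmatrix},\qquad u\in\mathbb R^m,\quad y\in\mathbb R^p .$$

Each is stabilizable from $u$ and detectable from $y$. As in [2], each $P^i_{22}$ is strictly proper. A controller $u=Ky$ is a proper transfer matrix of any order, and $T^i(K)$ maps $w^i$ to $z^i$. We put $f(K)=\infty$ unless $K$ internally stabilizes every $P^i$.

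The $i$th disk and its polar are

$$\mathcal D^i(\gamma)=\{K:\ K\text{ stabilizes }P^i,\ \|T^i(K)\|_\infty<\gamma\},$$

$$\mathcal D^i(\gamma)^\circ=\{G\text{ proper}:\ \text{every }K\in\mathcal D^i(\gamma)\text{ stabilizes }G\}.$$

The polar contains $P^i_{22}$, and it grows as $\gamma$ decreases. For $K$ stabilizing $G$, put

$$h_G(K)=K(I-GK)^{-1}.$$

This map is injective, and the same formula with $-G$ inverts it. It agrees with the Youla parameter of $G$ up to an injective affine map, see (6).

We call $\mathcal K$ *compatible* with $G$ if there is a convex set $\mathcal C$ such that a controller $K$ stabilizing $G$ lies in $\mathcal K$ exactly when $h_G(K)\in\mathcal C$. Our hypothesis is

$$(\mathcal H_\gamma)\qquad\text{there is }G\in\bigcap_i\mathcal D^i(\gamma)^\circ\text{ with which }\mathcal K\text{ is compatible.}$$

**Example 1.** *Simultaneous design.* The set of all controllers is compatible with every $G$. By the small gain theorem, $\mathcal D^i(\gamma)^\circ$ contains each well-posed plant

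$$P^i_{22}+P^i_{21}\Delta(I-P^i_{11}\Delta)^{-1}P^i_{12},\qquad \Delta\in RH_\infty,\quad\|\Delta\|_\infty\le1/\gamma .$$

So $(\mathcal H_\gamma)$ holds if the uncertainty balls against which the specifications protect have one point in common. ■

**Example 2.** *Decentralized controllers.* Let $\mathcal K$ consist of the proper elements of a linear space $\mathcal S$ over the field $\mathbb R(\lambda)$, such as a sparsity pattern. Suppose $\mathcal S$ is quadratically invariant under $G$, that is, $KGK\in\mathcal S$ for all $K\in\mathcal S$. Then $\mathcal K$ is compatible with $G$, with $\mathcal C=\mathcal S$, as in [18]. Indeed, polarization and induction give $K(GK)^k\in\mathcal S$ for all $k$, so $h_G$ and $h_{-G}$ preserve $\mathcal S$ by the Cayley–Hamilton theorem.

For block diagonal controllers it suffices that $G$ be block diagonal. The actual plants may be coupled. ■

**Example 3.** *Affinely parametrized controllers.* Every convex $\mathcal K$ is compatible with $G=0$. This includes static gains with a prescribed pattern. The plant $G=0$ lies in a polar exactly when all controllers in the disk are stable. ■

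## 3 The polar of an H∞ disk

In this section we fix one plant $P$ and scale $z$ so that $\gamma=1$. We start with the situation at one frequency.

**Lemma 3.1** *Let $A,B,C,S$ be complex matrices of compatible sizes with $\overline\sigma(A)<1$. Put*

$$E=I-AA^H,\quad F=I-A^HA,\quad B_0=E^{-1/2}B,\quad C_0=CF^{-1/2},\quad Z=C_0A^HB_0,$$

*and $\Omega=\{X:\overline\sigma(A+BXC)<1\}$. The following are equivalent.*

*(i) $I-SX$ is invertible for every $X\in\Omega$.*

*(ii) One has*

$$\begin{bmatrix}B_0^HB_0&(S-Z)^H\\S-Z&C_0C_0^H\end{bmatrix}\succeq0. \tag{2}$$

*(iii) $S=C\Delta(I-A\Delta)^{-1}B$ for some $\Delta$ with $\overline\sigma(\Delta)\le1$.*

*Given such a $\Delta$, define*

$$W(Q)=\big(A+(I-A\Delta)^{-1}BQC\big)(I-\Delta A)^{-1},$$

$$\Psi_\beta(Q)=W^HW-\beta^2(I+\Delta W)^H(I+\Delta W),\qquad W=W(Q).$$

*Then $\Psi_\beta$ is matrix convex for $0\le\beta\le1$. Moreover, $\Psi_1(Q)\prec0$ if and only if $I+SQ$ is invertible and $X=Q(I+SQ)^{-1}\in\Omega$. In that case*

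$$A+BXC=W(I+\Delta W)^{-1}. \tag{3}$$

**Proof.** We first show that (ii) and (iii) are equivalent. The map $\Delta\mapsto\Gamma=\Delta(I-A\Delta)^{-1}$ has inverse $\Gamma\mapsto\Gamma(I+A\Gamma)^{-1}$. It sends the closed unit ball onto the set

$$\Gamma^H\Gamma\preceq(I+A\Gamma)^H(I+A\Gamma),$$

since this inequality forces $I+A\Gamma$ to be invertible. Completing the square, the inequality becomes

$$(\Gamma-F^{-1}A^H)^HF(\Gamma-F^{-1}A^H)\preceq E^{-1}.$$

Its solutions are $\Gamma=F^{-1/2}(A^H+\Lambda)E^{-1/2}$ with $\overline\sigma(\Lambda)\le1$. Thus (iii) says that $S-Z=C_0\Lambda B_0$ for a contraction $\Lambda$. This is the standard criterion for (2).

If (iii) holds, then

$$\det\big(I-\Delta(A+BXC)\big)=\det(I-\Delta A)\det(I-SX).$$

The left side is nonzero on $\Omega$, which gives (i).

If (ii) fails, there are vectors $u,v$ with $|v^H(S-Z)u|>|B_0u|\,|C_0^Hv|$. Put

$$Y=\frac{uv^H}{v^H(S-Z)u},\qquad H=B_0YC_0 .$$

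Then $\overline\sigma(H)<1$ and $I-(S-Z)Y$ is singular. Since $\det(I+ZY)=\det(I+A^HH)\ne0$, we may define $X=Y(I+ZY)^{-1}$. We have

$$A+BXC=A+E^{1/2}H(I+A^HH)^{-1}F^{1/2}.$$

The right side is the image of $H$ under the Möbius automorphism of the open unit ball that sends $0$ to $A$. Hence $X\in\Omega$. But $I-SX=(I-(S-Z)Y)(I+ZY)^{-1}$ is singular, so (i) fails.

For the remaining assertions, $W$ is affine in $Q$, and the part of $\Psi_\beta$ quadratic in $W$ is $W^H(I-\beta^2\Delta^H\Delta)W$. This proves convexity. Using $(I-A\Delta)^{-1}=I+A\Gamma$, we find

$$I+\Delta W=(I+\Gamma BQC)(I-\Delta A)^{-1},\qquad W=\big(A(I+\Gamma BQC)+BQC\big)(I-\Delta A)^{-1}.$$

As $S=C\Gamma B$, the matrix $I+\Delta W$ is invertible exactly when $I+SQ$ is, and then (3) holds. Finally, $\Psi_1(Q)\prec0$ says that $I+\Delta W$ is invertible and that (3) has norm less than one. ■

The next lemma realizes a value that is allowed at one frequency by a transfer matrix that is allowed at all frequencies.

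**Lemma 3.2** *Let $\mathcal V$ be a space of real matrices and $\mathcal V_{\mathbb C}$ its complexification. Let $\mathcal U\subset\mathbb T\times\mathcal V_{\mathbb C}$ be open and invariant under complex conjugation, with convex fibers $\mathcal U_\lambda$ containing $0$. Let $\lambda_0\in\mathbb T\setminus\{\pm1\}$ and $X_0\in\mathcal U_{\lambda_0}$. Then there is a polynomial $X$ with coefficients in $\mathcal V$ such that $X(0)=0$, $X(\lambda_0)=X_0$, and $X(\lambda)\in\mathcal U_\lambda$ on $\mathbb T$.*

**Proof.** For $0<\rho<1$ put

$$\varphi(\lambda)=\frac{\log(1-\rho\bar\lambda_0\lambda)}{\log(1-\rho)},\qquad X_\rho(\lambda)=\varphi(\lambda)X_0+\overline{\varphi(\bar\lambda)}\,\overline{X_0}.$$

Then $\varphi(0)=0$ and $\varphi(\lambda_0)=1$. As $\rho\uparrow1$, the distance from $\varphi(\lambda)$ to $[0,1]$ tends to zero uniformly on $\mathbb T$. Also $\varphi\to0$ uniformly on $\mathbb T$ outside each neighborhood of $\lambda_0$.

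Consider the union of $\mathbb T\times\{0\}$, the segment $\{\lambda_0\}\times[0,1]X_0$, and its conjugate. This is a compact subset of $\mathcal U$. The graph of $X_\rho$ over $\mathbb T$ eventually lies in any neighborhood of it, and $X_\rho(\lambda_0)\to X_0$.

The Taylor series of $X_\rho$ has coefficients in $\mathcal V$ and converges uniformly on $\mathbb T$. Truncate it, and remove the small error at $\lambda_0$ by adding $\lambda V_1+\lambda^2V_2$ with small $V_1,V_2\in\mathcal V$. This is possible because $\lambda_0$ is not real. ■

Write $\mathcal D=\mathcal D(1)$ and fix $K_0\in\mathcal D$. Choose a doubly coprime factorization $P_{22}=NM^{-1}=\tilde M^{-1}\tilde N$, $K_0=UV^{-1}=\tilde V^{-1}\tilde U$, with

$$\begin{bmatrix}\tilde V&-\tilde U\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&U\\N&V\end{bmatrix}=I .$$

We use the primal and dual Youla parametrizations [1, 24]. The controllers stabilizing $P$, and their closed loops, are

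$$K(X)=(U+MX)(V+NX)^{-1},\qquad T(K(X))=A+BXC,\qquad X\in RH_\infty . \tag{4}$$

Here $A=T(K_0)$, $B=P_{12}M$ and $C=\tilde MP_{21}$ are stable. Every $K(X)$ is proper, because $P_{22}$ is strictly proper. Each proper $G$ stabilized by $K_0$ has the form

$$G=N_GM_G^{-1},\qquad M_G=M+US,\qquad N_G=N+VS,\qquad S\in RH_\infty. \tag{5}$$

The controller $K(X)$ stabilizes $G$ exactly when $I-SX$ is unimodular. Its Youla parameter with respect to $G$ is then $Q=X(I-SX)^{-1}$, and

$$h_G(K(X))=(U+M_GQ)(\tilde M+S\tilde U). \tag{6}$$

**Theorem 3.3** *Let $K_0\in\mathcal D$, and let $G$ be a proper plant stabilized by $K_0$. Then $G\in\mathcal D^\circ$ if and only if the values of $A,B,C,S$ from (4) and (5) satisfy (2) at every $\lambda\in\mathbb T$. In that case $h_G(\mathcal D)$ is convex.*

**Proof.** Let $\Omega_\lambda$ be the set $\Omega$ formed with the values at $\lambda$. It is convex and contains $0$.

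Suppose $G\in\mathcal D^\circ$. Let $\lambda_0\in\mathbb T\setminus\{\pm1\}$ and $X_0\in\Omega_{\lambda_0}$. Lemma 3.2 gives $X\in RH_\infty$ with $K(X)\in\mathcal D$ and $X(\lambda_0)=X_0$. This controller stabilizes $G$, so $I-S(\lambda_0)X_0$ is invertible. Lemma 3.1 yields (2) at $\lambda_0$. By continuity, (2) also holds at $\pm1$.

Conversely, suppose (2) holds on $\mathbb T$, and let $K(X)\in\mathcal D$. Then $tX(\lambda)\in\Omega_\lambda$ for $0\le t\le1$, so $\det(I-tSX)$ does not vanish on $\mathbb T$. By homotopy $I-SX$ is unimodular. Thus $G\in\mathcal D^\circ$.

Finally, let $Q_0,Q_1\in RH_\infty$ be the parameters with respect to $G$ of two controllers in $\mathcal D$. Put $Q_t=(1-t)Q_0+tQ_1$. At each $\lambda\in\mathbb T$ choose $\Delta$ as in Lemma 3.1. No regularity of this choice in $\lambda$ is needed. Convexity gives $\Psi_1(Q_t(\lambda))\prec0$. Hence $I+SQ_t$ is invertible on $\mathbb T$, and $X_t=Q_t(I+SQ_t)^{-1}$ takes its values in $\Omega_\lambda$.

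Since $I+SQ_0=(I-SX_0)^{-1}$ is unimodular, homotopy shows that $X_t\in RH_\infty$. Therefore $K(X_t)\in\mathcal D$, and (6) completes the proof. ■

**Remark.** Suppose $K_0$ lies in all the disks, for instance as the output of the method of [2]. Normalize the factors of $G$ by $\tilde VM_G-\tilde UN_G=I$. Then $S^i=\tilde M^iN_G-\tilde N^iM_G$ is linear in $(M_G,N_G)$. By (2), the search for a strictly proper plant common to all polars is a convex feasibility problem. If $K_0$ and its factors are block diagonal, requiring $G$ to be block diagonal adds only linear constraints.

## 4 Convex multidisk synthesis

### 4.1 Convexity and descent

**Theorem 4.1** *Assume $(\mathcal H_\gamma)$ with the plant $G$. Let $K,K'\in\mathcal K$ satisfy $f(K')\le f(K)<\gamma$. For $0\le t\le1$ there is a unique controller $K_t\in\mathcal K$ with*

$$h_G(K_t)=(1-t)h_G(K)+t\,h_G(K').$$

*It stabilizes all the plants, and*

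$$f(K_t)^2\le f(K)^2-\frac t4\Big(1-\frac{f(K)}\gamma\Big)^2\big(f(K)^2-f(K')^2\big). \tag{7}$$

*In particular, $h_G$ maps $\{K\in\mathcal K:f(K)<\beta\}$ bijectively onto a convex set for every $\beta\le\gamma$.*

**Proof.** Scale so that $\gamma=1$. For each $i$, Theorem 3.3 provides a controller in $\mathcal D^i(1)$ with the prescribed image under $h_G$. Since $h_G$ is injective, this controller $K_t$ does not depend on $i$. Compatibility gives $K_t\in\mathcal K$.

Put $\beta=f(K)$ and $\beta'=f(K')$. Fix $i$ and $\lambda\in\mathbb T$. Let $Q_t$ and $\Delta$ be as in the preceding proof, and let $T_t=T^i(K_t)(\lambda)$. By (3), $I+\Delta W(Q_t)=(I-\Delta T_t)^{-1}$. Therefore

$$T_t^HT_t-\beta^2I=(I-\Delta T_t)^H\,\Psi_\beta(Q_t)\,(I-\Delta T_t). \tag{8}$$

At $t=0$ this gives $\Psi_\beta(Q_0)\preceq0$. At $t=1$ it gives $\Psi_\beta(Q_1)\preceq-\frac14(\beta^2-\beta'^2)I$, because $\overline\sigma(I-\Delta T_1)\le2$. By convexity,

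$$\Psi_\beta(Q_t)\preceq-\tfrac t4(\beta^2-\beta'^2)I .$$

Now (8) shows that $\overline\sigma(T_t)\le\beta$. All singular values of $I-\Delta T_t$ are therefore at least $1-\beta$. Using (8) again,

$$\overline\sigma(T_t)^2\le\beta^2-\tfrac t4(1-\beta)^2(\beta^2-\beta'^2).$$

Taking the supremum over $i$ and $\lambda$ gives (7). ■

The constant in (7) is independent of the plants, their number and their dimensions. Each constraint $\Psi_\beta\prec0$ becomes a linear matrix inequality in $Q(\lambda)$ after a Schur complement. As in any Youla design, $K_t$ may have higher order than $K$. In the setting of Example 3 the path stays in the given parametrization, and we obtain a statement about the critical points computed in [2].

**Corollary 4.2** *Let the family be finite, and suppose that all controllers in each $\mathcal D^i(\gamma)$ are stable. Let $\mathcal K$ be a finite-dimensional affine space of stable controllers. Then every Clarke critical point of $f$ on $\mathcal K$ with value below $\gamma$ is a global minimizer on $\mathcal K$.*

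**Proof.** Take $G=0$, so that $K_t=K+t(K'-K)$. The function $f$ is Clarke regular, being a convex function of a smooth map [2, Proposition 3.1]. Its directional derivatives at a critical point $K$ are therefore nonnegative. By (7), no $K'\in\mathcal K$ has $f(K')<f(K)$. ■

### 4.2 Open sets of convex problems

Call $P$ *regular* if, in (4), $B(\lambda)$ is injective and $C(\lambda)$ is surjective on $\mathbb T$. These are the usual rank assumptions of Riccati-based $H_\infty$ synthesis [24].

**Theorem 4.3** *Let $P$ be regular, let $\mathcal K$ be compatible with $P_{22}$, and let $\gamma>0$. Among realizations with $D_{22}=0$, the state-space data of $P$ have a neighborhood $\mathcal N$ such that every family of plants in $\mathcal N$ satisfies $(\mathcal H_\gamma)$ with $G=P_{22}$.*

**Proof.** Polars shrink as $\gamma$ grows. We may therefore increase $\gamma$ until the disk of $P$ contains some $K_0$, and then scale so that $\gamma=1$. Keep the factors of $K_0$ fixed.

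For $P'$ near $P$, the controller $K_0$ lies in the disk of $P'$. The corresponding factors are

$$M'=(\tilde V-\tilde UP'_{22})^{-1},\quad N'=P'_{22}M',\quad \tilde M'=(V-P'_{22}U)^{-1},\quad\tilde N'=\tilde M'P'_{22}.$$

These matrices and $A',B',C'$ are transfer matrices of the stable loop formed by $P'$ and $K_0$, the latter realized through its factors. They depend continuously on the data of $P'$ in the $H_\infty$ norm. So does the parameter $S'=\tilde M'N-\tilde N'M$ of $G$, which vanishes at $P'=P$.

At $P'=P$ the matrix in (2) equals

$$\begin{bmatrix}B_0^H&0\\0&C_0\end{bmatrix}\begin{bmatrix}I&-A\\-A^H&I\end{bmatrix}\begin{bmatrix}B_0&0\\0&C_0^H\end{bmatrix}.$$

By regularity it is positive definite on the compact set $\mathbb T$. Hence (2) holds on $\mathbb T$ for all nearby $P'$, and Theorem 3.3 applies. ■

Thus, below any given level, robust performance synthesis around a regular plant is exactly convex for small enough parametric uncertainty of any shape. The same is true of decentralized synthesis when the coupling in $P_{22}$ is weak enough. This is consistent with [13], because the closed-loop maps of the actual plant need not form a convex set.

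## 5 Application to multi-model loop shaping

We now determine how far convexity extends for the loop shaping criterion of McFarlane and Glover [16]. In this section $P^i$ denotes a strictly proper $p\times m$ plant, and

$$f(K)=\sup_i\frac1{b(P^i,K)},\qquad \frac1{b(P,K)}=\left\|\begin{bmatrix}K\\I\end{bmatrix}(I-PK)^{-1}\begin{bmatrix}P&I\end{bmatrix}\right\|_\infty .$$

We put $b(P,K)=0$ if $K$ does not stabilize $P$. We consider families with

$$\delta_\nu(P^i,G)\le r\quad\text{for all }i, \tag{9}$$

where $\delta_\nu$ is the $\nu$-gap [22] and $G$ is proper.

A *finite impulse response (FIR) instance* is a finite discrete-time family satisfying (9), in which $G$ and the $P^i$ are polynomials in $\lambda$ that vanish at $0$. The input lists all their coefficients, which are rational. We write $d$ for the largest degree and $\mu$ for an integer bound on their $H_\infty$ norms.

**Theorem 5.1** *Fix rational numbers $\gamma>1$ and $0<r<1$. Controllers are unstructured and of arbitrary order.*

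*(a) Suppose $\gamma r\le1$ or $\gamma\le2/\sqrt3$. For every family satisfying (9), the set $\{f<\gamma\}$ is empty or $(\mathcal H_\gamma)$ holds. The auxiliary plant is $G$ in the first case and any member of the family in the second. Thus $\{f<\gamma\}$ is convex in the Youla parameter of that plant.*

*(b) In the same cases there is an algorithm which, given an FIR instance and a rational $\eta\in(0,1)$, returns a controller with $f(K)<\gamma$ or correctly reports that $\inf f\ge\gamma-\eta$. Its running time is polynomial in the input length, $\mu$ and $1/\eta$.*

*(c) Suppose $\gamma r>1$ and $\gamma>2/\sqrt3$. There are $d$, $\mu$ and $\eta>0$, depending only on $\gamma$ and $r$, for which it is NP-hard to distinguish FIR instances with $\inf f<\gamma-\eta$ from those with $\inf f\ge\gamma+\eta$. Moreover, for some FIR instance with $m=p=6$, the feedthrough matrices of the controllers with $f(K)<\gamma$ form a disconnected set.*

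We use the following standard facts [7, 22]. First,

$$\arcsin b(G,K)\ge\arcsin b(P,K)-\arcsin\delta_\nu(P,G). \tag{10}$$

Second, let $\operatorname{gr}P$ and $\operatorname{gr}K$ be the subspaces of pairs $(u,y)$ with $y=Pu$ and $u=Ky$ at a given $\lambda\in\mathbb T$. At poles they are defined through coprime factors. The largest principal angle $\angle$ is a metric on subspaces of equal dimension, and $\sin\angle(\operatorname{gr}P,\operatorname{gr}G)\le\delta_\nu(P,G)$.

Third, $\delta_\nu$ is at most the gap $\delta$. The gap between block diagonal plants is the largest gap between their blocks. For stable plants,

$$\delta(P,G)\le\|P-G\|_\infty,\qquad\delta(P,0)=\|P\|_\infty\big(1+\|P\|_\infty^2\big)^{-1/2}. \tag{11}$$

**Example 4.** *Models within half the nominal margin.* Let $\mathcal K$ be compatible with $G$, and suppose some $K_0\in\mathcal K$ has $\arcsin b(G,K_0)>2\arcsin r$. By (9) and (10), hypothesis $(\mathcal H_{1/r})$ holds and $f(K_0)<1/r$. The global infimum of (1) then lies in the convex range.

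For instance, take diagonal controllers and any plants $L^i/s$ with real matrices $L^i$ satisfying $\overline\sigma(L^i-I)\le\frac12$. For $G=I/s$, the sine of the angle between the graphs at frequency $\omega$ is at most

$$\tfrac12|\omega|\big((\omega^2+\tfrac14)(\omega^2+1)\big)^{-1/2}\le\tfrac13 .$$

The same bound holds along the segment from $I$ to $L^i$, so the winding condition in $\delta_\nu$ is met and $r=\frac13$ works. The controller $K_0=-I$ has $\arcsin b(G,K_0)=\pi/4>2\arcsin\frac13$. ■

Before proving Theorem 5.1 we express the specification as a quadratic form. For a complex $p\times m$ matrix $\Xi$ and $v=(u,y)$, put

$$q_\Xi(v)=|v|^2-\gamma^2\operatorname{dist}(v,\operatorname{gr}\Xi)^2=|u|^2+|y|^2-\gamma^2(y-\Xi u)^H(I+\Xi\Xi^H)^{-1}(y-\Xi u).$$

Up to the sign of its first block column, the closed-loop matrix is the projection $\Pi$ onto $\operatorname{gr}K$ along $\operatorname{gr}P$. Put $\theta=\arccos(1/\gamma)$. At each frequency the following are therefore equivalent:

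- $\overline\sigma(\Pi)<\gamma$;
- $q_P$ is negative definite on $\operatorname{gr}K$;
- the smallest angle between the two graphs exceeds $\pi/2-\theta$;
- $\angle(\operatorname{gr}P,(\operatorname{gr}K)^\perp)<\theta$.

The third form shows that the condition is symmetric in plant and controller.

For stable strictly proper $G$, let $\Phi_\lambda(\Xi,Q)$ be the Hermitian matrix of the form

$$e\mapsto q_\Xi\big(Qe,\ e+G(\lambda)Qe\big).$$

If $P$ and $Q$ are stable, the controller $K=Q(I+GQ)^{-1}$ stabilizes $P$ exactly when $I+(G-P)Q$ is unimodular. Its closed-loop matrix is

$$\begin{bmatrix}Q\\I+GQ\end{bmatrix}\big(I+(G-P)Q\big)^{-1}\begin{bmatrix}P&I\end{bmatrix}. \tag{12}$$

This has norm below $\gamma$ at $\lambda$ exactly when $\Phi_\lambda(P(\lambda),Q(\lambda))\prec0$. That inequality forces $I+(G-P)Q$ to be invertible at $\lambda$. By homotopy, stability persists along any path of stable pairs $(P,Q)$ on which $\Phi\prec0$ holds throughout $\mathbb T$.

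### 5.1 The convex range

**Proof of Theorem 5.1(a).** If $\gamma r\le1$, then (10) shows that $G$ lies in every polar.

Suppose $\gamma\le2/\sqrt3$, so that $\theta\le\pi/6$, and let $f(K_0)<\gamma$. Fix a member $P^1$ and let $K\in\mathcal D^i(\gamma)$. Consecutive terms of the chain

$$\operatorname{gr}P^1,\quad(\operatorname{gr}K_0)^\perp,\quad\operatorname{gr}P^i,\quad(\operatorname{gr}K)^\perp$$

make angles less than $\theta$. Its ends therefore make an angle less than $\pi/2$, so $\operatorname{gr}P^1\cap\operatorname{gr}K=\{0\}$ on $\mathbb T$.

Write $K=K(X)$ in the parametrization (4) of $P^i$, and let $S$ be the parameter (5) of $P^1$. The argument applies to each $K(tX)\in\mathcal D^i(\gamma)$, $0\le t\le1$, and shows that $\det(I-tSX)\ne0$ on $\mathbb T$. By homotopy, $K$ stabilizes $P^1$. Thus $P^1$ lies in every polar. In both cases Theorem 4.1 gives convexity. ■

**Proof of Theorem 5.1(b).** If $\gamma\le2/\sqrt3$, replace $G$ by $P^1$. Suppose first that $f(K^*)<\gamma-\eta$ for some $K^*$, and put $Q^*=h_G(K^*)$.

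In both cases $\angle(\operatorname{gr}P^i,\operatorname{gr}G)\le\pi/2-\theta$. In the second case this follows from $2\theta\le\pi/2-\theta$. Hence $q_{P^i}\ge0$ on $\operatorname{gr}G$, which means that $\Phi_\lambda(P^i(\lambda),\cdot)$ is matrix convex.

We have $b(G,K^*)\ge\eta/\gamma^2$. This is clear if $G=P^1$. Otherwise (10) gives $b(G,K^*)\ge(\gamma-\eta)^{-1}-\gamma^{-1}$. Consequently $\|Q^*\|_\infty\le\gamma^2/\eta$.

For $v=(Q^*e,e+GQ^*e)$ we have $q_{P^i}(v)\le-(\eta/\gamma)|v|^2$ and $|e|\le(1+\mu)|v|$. Thus

$$\Phi_\lambda(P^i(\lambda),Q^*(\lambda))\preceq-\kappa I,\qquad\kappa=\frac\eta{\gamma(1+\mu)^2}.$$

By Bernstein's inequality, for each constant matrix $Q$ with $\overline\sigma(Q)\le\gamma^2/\eta$, the map $\lambda\mapsto\Phi_\lambda(P^i(\lambda),Q)$ has a Lipschitz constant $L$ that is polynomial in $d,\mu,1/\eta$. Let $Q_n$ be the $n$th Fejér mean of $Q^*$. The Fejér kernel is a probability density whose first absolute moment is $O(\log n/n)$. Jensen's inequality gives

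$$\Phi_\lambda(P^i(\lambda),Q_n(\lambda))\preceq\big(-\kappa+O(L\log n/n)\big)I\preceq-\tfrac\kappa2I$$

for a polynomially bounded $n$ that can be fixed in advance.

Now consider real polynomials $Q$ of degree at most $n$ whose coefficient entries are bounded by $\gamma^2/\eta+1$. On this box, $\Phi_\lambda(P^i(\lambda),Q(\lambda))$ has polynomially bounded Lipschitz constants in $\lambda$ and in the coefficients. Imposing $\Phi\preceq-\frac\kappa4I$ for all $i$, on a polynomial-size grid of rational points of $\mathbb T$, therefore guarantees $\Phi\prec0$ on $\mathbb T$.

The resulting convex set contains a ball of inverse polynomial radius about $Q_n$. Each violated constraint supplies a rational separating hyperplane. The ellipsoid method [8] thus finds a point $Q$ of the set in polynomial time. Along the segment from $Q^*$ to $Q$ we have $\Phi\prec0$. Hence $K=Q(I+GQ)^{-1}$ stabilizes all the plants, and $f(K)<\gamma$.

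On a general input, run this procedure with the same time bound. If it finds $Q$, test whether the polynomials $\det(I+(G-P^i)Q)$ are free of zeros in $|\lambda|\le1$, which takes polynomial time. If they are, return $K$. In every other case no $K^*$ exists, so $\inf f\ge\gamma-\eta$. ■

### 5.2 A family of plants that forces a binary choice

Assume now that $\gamma r>1$ and $\gamma>2/\sqrt3$. With $a=\sqrt{\gamma^2-1}$, these assumptions read

$$1/a<r/\sqrt{1-r^2},\qquad a^2>1/3 .$$

The second allows us to choose $\tau>0$ with

$$\frac{1-a^2}{2a}<\tau<\min\{a,1/a\}.$$

Choose a rational $a_0$ with $\max\{a/2,a-r\}<a_0<a$, and put $c_0=1-a^2+2aa_0>0$.

In this subsection plants and controllers are $6\times6$, partitioned into $3\times3$ blocks. The matrix $\Phi$ refers to the auxiliary plant

$$G_0=\operatorname{diag}(a_0\lambda I,\,0).$$

Let $\mathcal R$ be the set of the six nonconstant vectors in $\{\pm1\}^3$. For $x\in\mathcal R$ put $D_x=\operatorname{diag}(x)$ and

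$$Q_x=\begin{bmatrix}0&-\varepsilon D_x\\\varepsilon D_x&-\tau\lambda I\end{bmatrix},\qquad K_x=Q_x(I+G_0Q_x)^{-1}=\begin{bmatrix}0&-\varepsilon D_x\\\varepsilon D_x&(a_0\varepsilon^2-\tau)\lambda I\end{bmatrix}.$$

At $\varepsilon=0$ the closed-loop norm of $(G_0,K_x)$ is $\max\{\sqrt{1+a_0^2},\sqrt{1+\tau^2}\}<\gamma$. We can therefore fix $\varepsilon>0$ so that, for all $x\in\mathcal R$,

$$\|K_x\|_\infty<1/a,\qquad b(G_0,K_x)>1/\gamma,\qquad c_1:=2a\tau+a^2-1-c_0\varepsilon^2>0 .$$

For $\lambda\in\mathbb T$, let $\mathcal U_\lambda$ consist of the complex matrices $\Xi=\operatorname{diag}(\Xi_1,\Xi_2)$ with

$$\overline\sigma(\Xi_1-a_0\lambda I)<r,\qquad\overline\sigma(\Xi_2)<\frac r{\sqrt{1-r^2}},\qquad\Phi_\lambda(\Xi,Q_x(\lambda))\prec0\quad(x\in\mathcal R).$$

This set contains $G_0(\lambda)$, and it is convex. Indeed, by the symmetry between plant and controller, the last condition says that

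$$|u|^2+|y|^2-\gamma^2(u-K_xy)^H(I+K_xK_x^H)^{-1}(u-K_xy)<0\quad\text{for }y=\Xi u,\ u\ne0.$$

The left side is convex in $y$ because $\overline\sigma(K_x)<1/a$.

Call a real polynomial plant $P$ *admissible* if $P(0)=0$ and $P(\lambda)\in\mathcal U_\lambda$ on $\mathbb T$. For such a plant, (11) gives $\delta_\nu(P,G_0)\le\delta(P,G_0)<r$. Homotopy along the segment from $G_0$ to $P$ gives $b(P,K_x)>1/\gamma$ for all $x\in\mathcal R$.

**Lemma 5.2** *Let $Q$ be bounded and analytic in $|\lambda|<1$, with real Taylor coefficients. Suppose that $\Phi_\lambda(P(\lambda),Q(\lambda))\preceq0$ almost everywhere on $\mathbb T$, for each admissible $P$ with rational coefficients. Then $Q_{21}\equiv\varepsilon D_x$ for some $x\in\mathcal R$.*

**Proof.** Apply Lemma 3.2 to $P-G_0$. For $\lambda\ne\pm1$, each element of $\mathcal U_\lambda$ is then the value of an admissible plant. Admissible plants with rational coefficients are countable and dense among these. Hence, for almost every $\lambda$,

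$$\Phi_\lambda(\Xi,Q(\lambda))\preceq0\quad\text{for all }\Xi\text{ in the closure of }\mathcal U_\lambda. \tag{13}$$

For real symmetric $H_1,H_2$ and small $\xi\ge0$, consider the test values

$$\Xi(\xi)=\operatorname{diag}\big(\lambda(aI+\xi H_1),\ \bar\lambda a^{-2}(aI+\xi H_2)\big).$$

Expanding the squares gives

$$q_{\Xi(0)}(u,e+G_0u)=c_0|u_1|^2+2a\operatorname{Re}\big(\lambda e_1^Hu_1+\bar\lambda e_2^Hu_2\big)+(1-a^2)|e_2|^2. \tag{14}$$

For $u=Q_xe$ the mixed terms cancel, and

$$\Phi_\lambda(\Xi(0),Q_x)=\operatorname{diag}(0,-c_1I). \tag{15}$$

Next let $Q'$ be any matrix with $Q'_{11}=0$ and $Q'_{21}=Y$ real. With $J=a^{-2}(aI+\xi H_2)$, the upper left block of $\Phi_\lambda(\Xi(\xi),Q')$ is

$$\begin{aligned}&I-\gamma^2\big(I+(aI+\xi H_1)^2\big)^{-1}+Y^T\big(I-\gamma^2J^2(I+J^2)^{-1}\big)Y\\&\qquad=\frac{2a\xi}{\gamma^2}\big(H_1-Y^TH_2Y\big)+O(\xi^2).\end{aligned} \tag{16}$$

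Suppose $H_1\prec\varepsilon^2D_xH_2D_x$ for all $x\in\mathcal R$. By (15) and (16), the upper left block of $\Phi_\lambda(\Xi(\xi),Q_x)$ is $\preceq-c\xi I$ for some $c>0$. The off-diagonal blocks are $O(\xi)$, and the lower right block is $-c_1I+O(\xi)$. A Schur complement shows that this matrix is negative definite for small $\xi>0$. The two norm bounds defining $\mathcal U_\lambda$ also hold, since $a-a_0<r$ and $1/a<r/\sqrt{1-r^2}$. Thus

$$H_1\prec\varepsilon^2D_xH_2D_x\ \ (x\in\mathcal R)\quad\Longrightarrow\quad\Xi(\xi)\in\mathcal U_\lambda\ \text{ for all small }\xi>0. \tag{17}$$

Taking $H_1=-I$ and $H_2=0$ shows that (13) applies to $\Xi(0)$. By (14), its upper left block gives

$$c_0Q_{11}^HQ_{11}+a(\lambda Q_{11}+\bar\lambda Q_{11}^H)\preceq0 .$$

The second term has mean zero on $\mathbb T$, so $Q_{11}=0$. The upper left block of the semidefinite matrix $\Phi_\lambda(\Xi(0),Q)$ now vanishes, and hence so does its off-diagonal block. By (14) this means $Q_{12}=-Q_{21}^H$ almost everywhere. Both $Q_{12}$ and $Q_{21}$ are bounded and analytic, so $Q_{21}$ is a real constant matrix $Y$.

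Now combine (13), (16) and (17), and pass from strict to weak inequalities by perturbing $H_1$. We obtain

$$H_1\preceq\varepsilon^2D_xH_2D_x\ \ (x\in\mathcal R)\quad\Longrightarrow\quad H_1\preceq Y^TH_2Y. \tag{18}$$

Let $E_j$ be the $j$th diagonal matrix unit. The choices $(H_1,H_2)=\pm(\varepsilon^2E_j,E_j)$ give $Y^TE_jY=\varepsilon^2E_j$. Hence $Y=\varepsilon\operatorname{diag}(x')$ for some $x'\in\{\pm1\}^3$.

Finally, let $\mathbf 1=(1,1,1)^T$. The sum of $xx^T$ over the three pairs $\pm x$ in $\mathcal R$ is $4I-\mathbf 1\mathbf 1^T$. So (18) applies with $H_2=-\mathbf 1\mathbf 1^T$ and $H_1=-\varepsilon^2(4I-\mathbf 1\mathbf 1^T)$. It yields $x'x'^T\preceq4I-\mathbf 1\mathbf 1^T$. Evaluating at $\mathbf 1$ gives $(\mathbf 1^Tx')^2\le3$, so $x'\in\mathcal R$. ■

A compactness argument shows that finitely many plants suffice.

**Lemma 5.3** *There are admissible plants $P_0=G_0,P_1,\dots,P_k$ with rational coefficients, and a rational $\eta>0$, with the following properties, where $f_0(K)=\max_l1/b(P_l,K)$.*

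*(i) $f_0(K_x)<\gamma-\eta$ for all $x\in\mathcal R$.*

*(ii) If $f_0(K)<\gamma+\eta$, the diagonal entries of $K_{21}(0)$ are nonzero and not all of one sign.*

**Proof.** Enumerate the admissible plants with rational coefficients as $P_0=G_0,P_1,\dots$. Suppose (ii) fails for all $k$ and $\eta$. Then there are controllers $K^{(k)}$ that violate its conclusion and satisfy $1/b(P_l,K^{(k)})<\gamma+1/k$ for $l\le k$.

The stable matrices $Q^{(k)}=h_{G_0}(K^{(k)})$ are bounded by $\gamma+1$. By Montel's theorem, a subsequence converges locally uniformly in $|\lambda|<1$ to a bounded analytic $Q$ with real Taylor coefficients.

Fix $l$. For $k\ge l$, the closed-loop projections $\Pi^{(k)}$ of $(P_l,K^{(k)})$ are stable and have norm below $\gamma+1/k$. A further subsequence converges locally uniformly to some $\Pi$ with $\|\Pi\|_\infty\le\gamma$. Passing to the limit in their defining identities gives

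$$\Pi\begin{bmatrix}Q\\I+G_0Q\end{bmatrix}=\begin{bmatrix}Q\\I+G_0Q\end{bmatrix},\qquad\Pi\begin{bmatrix}I\\P_l\end{bmatrix}=0 .$$

These hold for $|\lambda|<1$, and hence almost everywhere on $\mathbb T$. For $v=(Qe,e+G_0Qe)$ and $g\in\operatorname{gr}P_l$ we get $|v|=|\Pi(v-g)|\le\gamma|v-g|$. This says that $\Phi_\lambda(P_l(\lambda),Q(\lambda))\preceq0$.

By Lemma 5.2, $Q_{21}(0)=\varepsilon D_x$ with $x\in\mathcal R$. But $K^{(k)}(0)=Q^{(k)}(0)\to Q(0)$ along the subsequence, contrary to the choice of $K^{(k)}$. So (ii) holds for some $k$ and $\eta$. Since $f_0(K_x)<\gamma$, decreasing $\eta$ gives (i). ■

### 5.3 NP-hardness

**Proof of Theorem 5.1(c).** For the family of Lemma 5.3, the signs of the diagonal of $K_{21}(0)$ are locally constant on the set of feasible feedthrough matrices. They take all six values in $\mathcal R$, so this set is disconnected.

For hardness we reduce from the following NP-complete problem [15]. Given a nonempty collection of three-element subsets of $\{1,\dots,n\}$, decide whether some $x\in\{\pm1\}^n$ is nonconstant on each of them.

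Take $m=p=2n$ and $G=\operatorname{diag}(a_0\lambda I_n,0_n)$. A triple $c$ determines the six coordinates $j$ and $n+j$ with $j\in c$. For $0\le l\le k$, let $P^{c,l}$ be the direct sum of $P_l$ on these coordinates and of $G$ on the others. The $P_l$ depend only on $\gamma$ and $r$. The construction therefore takes polynomial time, with $d$ and $\mu$ fixed. Also $\delta_\nu(P^{c,l},G)\le\delta(P_l,G_0)<r$, so (9) holds.

Suppose $x$ is nonconstant on every triple. Define $K_x$ by the formula of Section 5.2 with blocks of size $n$. This controller splits over the coordinate pairs $\{j,n+j\}$. Its closed loop with $P^{c,l}$ is the direct sum of a loop from Lemma 5.3(i) and of $2\times2$ loops. The latter are themselves direct summands of loops from that lemma with $l=0$. Hence $f(K_x)<\gamma-\eta$.

Conversely, suppose $f(K)<\gamma+\eta$. Since $P^{c,0}=G$, the matrix $Q=h_G(K)$ is stable. Let $Q^c$ be its principal submatrix on the six coordinates of $c$, and put $K^c=Q^c(I+G_0Q^c)^{-1}$. With these coordinates listed first,

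$$I+(G-P^{c,l})Q=\begin{bmatrix}I+(G_0-P_l)Q^c&*\\0&I\end{bmatrix}.$$

Thus $K^c$ stabilizes $P_l$. By (12), its closed-loop matrix is a submatrix of that of $(P^{c,l},K)$. Hence $f_0(K^c)<\gamma+\eta$.

Now $K^c(0)=Q^c(0)$ is the corresponding submatrix of $K(0)$. By Lemma 5.3(ii), the signs of the entries $K_{n+j,j}(0)$ are nonconstant on every triple. They define a solution $x$, with arbitrary values at indices that occur in no triple. ■

**Remark.** The family $(P^i)$ can be written as the single plant $\operatorname{diag}(P^i)$ with controllers of the form $I\otimes K$. This structure is quadratically invariant under $I\otimes G$. So for $\gamma>2/\sqrt3$, the bound $\gamma r\le1$ is also sharp for one plant with a linear structural constraint, where $r$ bounds its distance to a given quadratically invariant plant.

## 6 Conclusion

We have shown that an $H_\infty$ disk is convex in the Youla parameter of every plant in its polar. For controllers of unrestricted order, one plant common to the polars and compatible with the structure therefore makes the multidisk problem convex without loss of controllers. This replaces two exact identities, equality of the control channels and quadratic invariance of the actual plant, by an inequality that holds on open sets of plants.

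For multi-model loop shaping, convexity holds when $\gamma r\le1$ or $\gamma\le2/\sqrt3$, and the problem is NP-hard at every other pair $(\gamma,r)$. The hardness proof uses growing numbers of inputs, outputs and models, and the boundary with these numbers fixed remains open. Constraints on the controller order are covered only in the setting of Corollary 4.2.
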